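# Model-Based Segmentation of Trajectories with Separately Changing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the segmentation of a trajectory with $n$ links under a movement model with a fixed number $d$ of continuous parameters. Any subset of the parameters may change at a splitting point, and the information criterion charges only for those that do. Segments then share parameter values, and the usual dynamic programs do not apply. Alewijnse *et al.* left this problem open. For Brownian motion with unknown drift and a fixed rational covariance matrix we determine its complexity: it can be solved in polynomial time if the matrix is diagonal, and it is NP-hard otherwise, already for $d=2$.

We also give two algorithms. The first applies to smooth models whose confidence regions shrink at the usual rate, such as regularly sampled Brownian motion with unknown drift and an unknown diffusion coefficient between fixed positive bounds. In $O(n(\varepsilon^{-3/2}\log n)^d)$ time it finds a segmentation whose criterion is at most the optimum for a $1+\varepsilon$ times larger penalty. The second applies to the drift model when the data are an arbitrary signal plus the Gaussian noise of the model. For penalties $p\ge2$ it finds an exactly optimal segmentation with high probability, in time polynomial in $n$ and $p$. If the signal has $k_0$ constant pieces and $p$ is a sufficiently large multiple of $\ln n$, the expected time is $nk_0^{d/2}\log^{O(1)}n$.

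## 1 Introduction

A movement model explains a trajectory through a few parameters, such as a drift, a diffusion coefficient or an autocorrelation. Segmentation asks when these parameters change. With several parameters one also wants to know *which* of them changed. An animal may change its heading and move as erratically as before, or the reverse.

We first summarise work on the case in which all parameters change together. We then discuss separate changes, and state the problem and our results.

### 1.1 Segmentation with Simultaneous Changes

Alewijnse, Buchin, Buchin, Sijben and Westenberg [1] define an optimal segmentation as one that minimises an information criterion, and give algorithms for models with one parameter. The same problem is known in statistics as penalised changepoint detection. If every segment has its own parameter vector, the criterion is a sum of independent segment costs, and dynamic programming minimises it with a quadratic number of model fits [9]. Pruning often makes this much faster [11, 12], also for models with several parameters [16].

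These methods charge for all parameters at every splitting point. They also estimate a parameter afresh on every segment, even if it has not changed.

### 1.2 Segmentation with Separate Changes

Behavioural change point analysis [8] uses an information criterion to decide which parameters change, for one change at a time in a sliding window. Alewijnse *et al.* [1, Section 4] formulate the problem for a whole trajectory. They solve it in $O(2^dnm)$ time when the parameters come from a product set of $m$ candidate vectors. For continuous parameters they point out that the segments become dependent, and leave the problem open. Indeed, if two parameters change alternately, the best value on the first segment can depend on the last observation.

The same obstacle appears elsewhere. Bai and Perron [3] use an iterative method for regressions in which some coefficients never change. Bock *et al.* [5] consider a mean and a variance that change at different times, but take the changes of the variance as known. Fearnhead *et al.* [6] give an exact algorithm for another problem with dependent segments, continuous piecewise linear fitting, without a polynomial bound on its running time. Pickering [14] studies changes in subsets of independent series, which interact only through the penalty. In our problem the parameters interact through the likelihood. We know of no earlier hardness result, efficient exact algorithm or near-linear approximation scheme for it.

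### 1.3 Problem Statement and Results

A trajectory has links $1,\dots,n$, where $n\ge2$. The parameter domain is a product $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_d$ of closed, possibly unbounded intervals. Link $t$ has a log-likelihood $L_t$ and a *loss* $f_t=-2L_t$. For an interval $I$ of links we write $f_I=\sum_{t\in I}f_t$.

A *segmentation* $x=(x_1,\dots,x_n)$ assigns a vector $x_t\in\mathcal D$ to each link. A *segment* is a maximal interval on which $x_t$ is constant. A *run* of parameter $j$ is a maximal interval on which the coordinate $x_{t,j}$ is constant. Let $k(x)$ be the total number of runs of all parameters, and let $F(x)=\sum_tf_t(x_t)$.

**Definition 1.1.** A segmentation is *optimal* for the penalty $p>0$ if it minimises
$$\mathrm{IC}_p(x)=F(x)+p\,k(x).$$
The minimum is denoted by $\mathrm{OPT}_p$.

We assume that all minima are attained, as they are in our two examples. In both, the trajectory is sampled at regular times and $y_t$ is the displacement along link $t$.

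- The *drift model* is Brownian motion in $\mathbb R^d$ with unknown drift $v\in\mathbb R^d$ and a known positive definite covariance matrix $\Sigma$. With $Q=\Sigma^{-1}$, the loss is $f_t(v)=(v-y_t)^{\top}Q(v-y_t)$ up to a constant.
- The *drift–diffusion model* is isotropic Brownian motion in $\mathbb R^{d-1}$ with unknown drift $\mu$ and unknown inverse diffusion coefficient $\theta\in[1,r]$. The loss is $f_t(\mu,\theta)=\theta|y_t-\mu|^2-(d-1)\ln\theta$. For $d=2$ this is the Gaussian model with changing mean and variance.

In Section 2 we give an approximation scheme for a class of regular models that contains both examples. For fixed $d$ and fixed regularity constants, it finds in $O(n(\varepsilon^{-3/2}\log n)^d)$ time a segmentation $x$ with
$$\mathrm{IC}_p(x)\le\mathrm{OPT}_{(1+\varepsilon)p}.\tag{1}$$
The error is thus at most an $\varepsilon$-fraction of the *penalty term* of the optimum. For nonnegative losses, (1) implies a $(1+\varepsilon)$-approximation. For comparison, rounding to a uniform grid calls for a spacing of order $\sqrt{\varepsilon p/n}$. On a fixed box, with constant $\varepsilon$ and $p$, the discrete algorithm of [1] then takes time of order $n^{1+d/2}$.

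In Section 3 we consider exact segmentation in the drift model. We show that it is NP-hard for every fixed rational $\Sigma$ that is not diagonal (Theorem 3.4). We then show that it can be solved in polynomial time, with high probability, if $2\le p\le n^{O(1)}$ and the data contain Gaussian noise of at least inverse polynomial size (Theorem 3.10). With the model's own noise, a sufficiently large logarithmic penalty and polylogarithmically many changes in the signal, the expected time is near-linear (Corollary 3.11).

Running times count operations on real numbers. The hardness result concerns rational inputs written in binary.

## 2 Approximate Segmentation

An interval of links is *dyadic* if it has the form $\{a2^b+1,\dots,(a+1)2^b\}$. If $D$ is a longest dyadic interval contained in an interval $J$, then $|J|<4|D|$. Let $\hat v_D$ be a minimiser of $f_D$.

We call an instance *regular*, with constants $\beta>0$ and $\kappa\ge1$, if it has the following properties.

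- **(R1)** For all $t$ and $j$, the function $f_t(v)-\beta v_j^2$ is concave in $v_j$ when the other coordinates are fixed.
- **(R2)** For every dyadic $D$, every $v$ with $f_D(v)\le f_D(\hat v_D)+4dp$ satisfies $\|v-\hat v_D\|_\infty\le\sqrt{\kappa p/(\beta|D|)}$.

The first property bounds the curvature. The second says that likelihood-ratio confidence regions shrink like $|D|^{-1/2}$. Convexity is not required. We assume that $\beta$ and $\kappa$ are known, that $f_t$ can be evaluated in constant time, and that $\hat v_D$ can be computed in $O(|D|)$ time.

The drift model is regular with $\beta=\lambda_{\max}(Q)$ and $\kappa=4d\lambda_{\max}(Q)/\lambda_{\min}(Q)$. In the drift–diffusion model (R1) holds with $\beta=dr$. If $\bar y_D$ denotes the mean of the data on $D$, then $f_D(\mu,\theta)=\theta|D||\mu-\bar y_D|^2+h(\theta)$ for a function $h$ with $h''\ge|D|/r^2$. Hence $f_D(v)-f_D(\hat v_D)\ge|D|\|v-\hat v_D\|_\infty^2/(2r^2)$, and (R2) holds with $\kappa=8d^2r^3$. In both models the constants do not depend on the data.

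### 2.1 Candidate Values

A long run needs a precise value, but a long segment also tells us precisely where to look for it.

**Observation 1.** *If $x$ is optimal for the penalty $p'$ and equals $v$ on an interval $D$, then $f_D(v)\le f_D(\hat v_D)+2dp'$. This is because replacing $v$ by $\hat v_D$ on $D$ adds at most $2d$ runs.*

Let $0<\varepsilon\le1$, and put
$$M=\lceil2d/\varepsilon\rceil,\qquad Z=\big\lceil\sqrt{2d\kappa/\varepsilon}\,\big\rceil,\qquad h_D=\sqrt{\frac{\varepsilon p}{2d\beta|D|}}.$$
A *candidate* for parameter $j$ is a pair $(D,i)$ of a dyadic interval $D$ and an integer $i$ with $|i|\le Z$. Its value is the point of $\mathcal D_j$ closest to $\hat v_{D,j}+ih_D$. It is *available* at all links within distance $4M|D|$ of $D$. At each link, each parameter has at most
$$m=O(MZ\log n)=O\big((d/\varepsilon)^{3/2}\sqrt\kappa\,\log n\big)$$
available candidates.

A *selection* chooses an available candidate for every link and parameter. Its cost is its total loss, plus $p$ for every maximal interval on which a parameter keeps its candidate. This is at least the information criterion of the resulting segmentation.

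**Lemma 2.1.** *A regular instance has a selection of cost at most $\mathrm{OPT}_{(1+\varepsilon)p}$.*

*Proof.* Let $x$ be optimal for the penalty $(1+\varepsilon)p\le2p$, and let $k=k(x)$. Then $x$ has at most $k$ segments. Cut every run after every $M$th of its segments, and call the pieces *chunks*. There are at most $k+dk/M\le(1+\varepsilon/2)k$ chunks.

Consider a chunk $J$ of parameter $j$ that consists of $m_J\le M$ segments. Let $D$ be a longest dyadic interval in its longest segment. Then $|J|<4m_J|D|$, so the candidates $(D,i)$ are available throughout $J$. By Observation 1 and (R2), the value of the chunk is within $Zh_D$ of $\hat v_{D,j}$. It therefore lies between the values of two of these candidates that differ by at most $h_D$. Choose one of the two at random so that the expected value is unchanged. The variance is at most $h_D^2/4$. Do this independently for all chunks.

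At any link the $d$ rounded coordinates are independent. By (R1) we may apply Jensen's inequality to $f_t(v)-\beta\sum_jv_j^2$ in one coordinate at a time. So the expected loss of a link increases by at most $\beta$ times the sum of the $d$ variances. The total expected increase is at most
$$\sum_J\frac{\beta|J|h_D^2}{4}\le\sum_J\frac{\varepsilon p\,m_J}{2d}\le\frac{\varepsilon pk}{2},$$
since each segment lies in exactly $d$ chunks. Some outcome therefore has cost at most $F(x)+(1+\varepsilon)pk$. ∎

### 2.2 Dynamic Programming

For a tuple $c$ of $d$ candidates available at link $t$, let $O_t(c)$ be the least cost of a selection for the first $t$ links that ends with $c$. Then $O_1(c)=f_1(c)+dp$ and
$$O_t(c)=f_t(c)+\min_{c'}\big(O_{t-1}(c')+p\,|\{j:c_j\ne c_j'\}|\big).$$
As in a multidimensional distance transform [7], we take the minimum in one coordinate at a time. For coordinate $j$ and fixed other coordinates, a new entry is the smaller of two numbers: the old entry for the same candidate, if there is one, and $p$ plus the minimum of the old entries. This takes $O(m^d)$ time per coordinate and link. Computing all $\hat v_D$ takes $O(n\log n)$ time. With Lemma 2.1 we obtain the following theorem.

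**Theorem 2.2.** *For a regular instance and $0<\varepsilon\le1$, a segmentation $x$ with $\mathrm{IC}_p(x)\le\mathrm{OPT}_{(1+\varepsilon)p}$ can be computed deterministically in $O(dnm^d)$ time, where $m=O((d/\varepsilon)^{3/2}\sqrt\kappa\log n)$.*

## 3 Exact Segmentation

We now consider the drift model. Constants may depend on $d$ and $\Sigma$. On sequences of $n$ vectors we use the inner product $\langle x,x'\rangle=\sum_tx_t^\top Qx_t'$ and its norm, so that $F(x)=\|x-y\|^2$.

**Observation 2.** *Let $x$ be optimal for the penalty $p$.*

*(a) If each coordinate of $h$ is constant on the runs of that parameter in $x$, then $\langle y-x,h\rangle=0$ and $F(x+h)=F(x)+\|h\|^2$.*

*(b) If consecutive runs $J,J'$ of parameter $j$ differ in value by $\Delta$, then $Q_{jj}\min(|J|,|J'|)\Delta^2\ge p$.*

*(c) $\mathrm{OPT}_p\le dnp$.*

Part (a) holds because adding a multiple of $h$ creates no runs. For (b), give the shorter run the value of the other one and apply (a). For (c), take $x=y$.

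### 3.1 NP-hardness for Correlated Coordinates

We reduce from the NP-complete problem PARTITION [10]: given positive integers $A_1,\dots,A_N$, decide whether $\sum_iA_iz_i=0$ for some $z\in\{-1,1\}^N$. Each sign $z_i$ will be a choice between two ways of placing the runs of the second parameter. The runs of the first parameter connect these choices.

First let $d=2$, and let $Q$ be rational with $Q_{12}\ne0$. Divide the criterion by $Q_{22}$ and multiply the first coordinate by $-Q_{12}/Q_{22}$. The loss becomes
$$f_t(v)=\alpha u^2+(v_2-u-b_t)^2,\qquad u=v_1-y_{t,1},\quad b_t=y_{t,2},\tag{2}$$
with $\alpha=\det Q/Q_{12}^2>0$. By scaling all data by a rational factor we may also assume that $4\le p\le4.1$.

#### 3.1.1 Construction

Let $T$ be a multiple of 3 of the form $CN^4$, where $C$ is a sufficiently large constant. The trajectory consists of $N$ *windows* of $w=3T+2$ links each. We number the positions in a window from 1 to $w$. Cutting each window after positions $T+1$ and $2T+1$, and nowhere else, divides the trajectory into *blocks* $0,\dots,2N$. Block $a$ has $n_a\ge T$ links.

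Let $B$ be a sufficiently large constant multiple of $n$. On block $a$ we set $y_{t,1}=aB$. On window $i$ the values $b_t-iB$ are
$$1-\tfrac1{10},\ 2,\ 3,\ \dots,\ w-1,\ w+\tfrac1{10}.$$
Later we *adjust* five values in each window by at most $1/(1000w)$ each. Lemmas 3.1 and 3.2 hold for all such adjustments.

The *error* of an interval is the sum of the squared deviations of the $b_t$ from their mean on it. The *cost* of a partition of a window into intervals is the sum of their errors plus $p$ per interval. Let $E_i$ be the least cost for window $i$. Two partitions play a special role. *Phase* $+1$ is a pair followed by triples, and *phase* $-1$ consists of triples followed by a pair. Without adjustments the two have equal cost, by symmetry.

**Lemma 3.1.** *Every partition of window $i$ other than the two phases has cost at least $E_i+1/20$.*

*Proof.* For the values $1,\dots,w$, an interval of length $\ell$ costs
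$$\frac{\ell^3-\ell}{12}+p=\frac{\ell(p+2)}3+\chi(\ell),\qquad\chi(\ell)=\frac{(\ell-3)(\ell(\ell+3)-4p)}{12}.$$
Here $\chi(3)=0$, $0.5\le\chi(2)<0.534$, and $\chi(\ell)>0.966$ for all other $\ell$. Since $w\equiv2\pmod3$, a partition either consists of one pair and triples, or has $\sum\chi>\chi(2)+0.43$.

Moving the two end values outwards by $1/10$ decreases no error. It adds $0.105$ to a pair at an end and $0.2066\ldots$ to a triple at an end. So the phases are cheaper by more than $1/10$ than every other partition, including those with one pair in the interior. The adjustments change the cost of any partition by less than $1/40$. ∎

**Lemma 3.2.** *In an optimal segmentation, the runs of the first parameter are the blocks, and the runs of the second parameter form one of the two phases in each window.*

*Proof.* Let $x$ be optimal, with $k_1$ and $k_2$ runs of the two parameters. By Observation 2(c), all coordinates of $x_t-y_t$ are $O(\sqrt n)$. So the first parameter changes between blocks and the second between windows. Write $k_1=2N+1+e$ with $e\ge0$. Put $u_t=x_{t,1}-y_{t,1}$ and $c_t=x_{t,2}-u_t$. Both are constant on segments, and
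$$\mathrm{IC}_p(x)=\alpha\sum_tu_t^2+\sum_t(c_t-b_t)^2+p(k_1+k_2)\le\sum_iE_i+p(2N+1).\tag{3}$$
The upper bound comes from taking $u=0$ and a best partition of each window.

*Segments are short.* On a segment $S$ we could make the second term of (2) vanish by adding at most $|S|+1$ runs of the second parameter. Hence $\sum_{t\in S}(c_t-b_t)^2\le p(|S|+1)$. Within a window, $b_t$ increases by at least $9/10$ per link. It follows that $|S|=O(1)$ and $|c_t-b_t|=O(1)$.

*Every block has a long run.* The segments partition the windows, and there are at most $k_1+k_2-1$ of them. So (3) gives $\alpha\sum_tu_t^2\le2Np$. Consider consecutive runs $J,J'$ of the first parameter in the same block. By Observation 2(b), $\sum_{t\in J\cup J'}u_t^2\ge p/(2+2\alpha)$. Each run lies in at most two such pairs, so
$$\sum_tu_t^2\ge\frac{ep}{4+4\alpha}.\tag{4}$$
Thus $e=O(N)$. In every block we can therefore choose a run of the first parameter with $\Omega(T/N)$ links. On the chosen runs $|u_t|\le\eta$, where $\eta=O(N/\sqrt T)\le1$.

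*Merging.* Between the chosen runs of two consecutive blocks, the increments of $u$ sum to at least $-2\eta$. So at some change of the first parameter between them, the increment of $u$ is at least $-2\eta$. Mark one such change for each of the $2N$ pairs of consecutive blocks.

Suppose that the second parameter does not change at a marked place. Then $c$ increases there by at most $2\eta$. We merge the two adjacent segments. Lowering $c$ by $2\eta$ on the second one adds $O(\eta)$ to $\sum(c_t-b_t)^2$ and makes $c$ nonincreasing on their union. Since $b$ is increasing, Chebyshev's sum inequality shows that replacing $c$ by its mean on the union does not increase this sum. Marked places are separated by long runs, so different merges involve different segments.

Each marked place either coincides with a change of the second parameter or has been removed. The resulting partition therefore has at most $k_1+k_2-1-2N$ intervals. If $E_i'\ge E_i$ is its cost on window $i$, then (3) gives
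$$\alpha\sum_tu_t^2+\sum_i(E_i'-E_i)=O(N\eta)=O(1/\sqrt C).$$
For large $C$, this and (4) imply $e=0$. Then all changes of the first parameter are marked, and the partition consists of the runs of the second parameter. Also $E_i'-E_i<1/20$ for all $i$, so Lemma 3.1 completes the proof. ∎

#### 3.1.2 Encoding the Numbers

For $z\in\{-1,1\}^N$, prescribe the blocks as the runs of the first parameter, and phase $z_i$ in window $i$ as the runs of the second. Let $G(z)$ be the least loss with these runs, plus $p$ times their number. We use the classical fact that the inverse of a tridiagonal matrix has product form above the diagonal. It makes $G$ a half-product in the sense of Badics and Boros [2], who showed that minimising general half-products is NP-hard.

**Lemma 3.3.** *Rational adjustments can be computed in polynomial time such that $G(z)=G_0+\zeta^2\big(\sum_iA_iz_i\big)^2$, where $G_0$ and $\zeta>0$ do not depend on $z$.*

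*Proof.* Let the boundary between blocks $a-1$ and $a$ lie after position $t$ of window $i$, so that $a\in\{2i-1,2i\}$ and $t\equiv1\pmod 3$. Subtract $3\gamma_a$ from the values at positions $t-1$ and $t+2$, where $\gamma_a$ is chosen below.

Let $u_a$ be the value of $u$ on block $a$. For fixed $u$, the least contribution of a run of the second parameter to the second term of (2) is the sum of the squared deviations of $b+u$ from its mean. For a run inside a block this is just its error. The run that crosses the boundary is $\{t-1,t,t+1\}$ if $z_i=1$, and $\{t,t+1,t+2\}$ if $z_i=-1$. In both cases it contributes its error plus
$$\tfrac23(u_a-u_{a-1})^2+2q_a(u_a-u_{a-1}),\qquad q_a=1+z_i\gamma_a.$$
The quadratic term is the same in both phases.

Let $\mathbf d_a$ be the vector with $\mathbf d_a^\top u=u_a-u_{a-1}$, and put $H=\alpha\,\mathrm{diag}(n_0,\dots,n_{2N})+\frac23\sum_a\mathbf d_a\mathbf d_a^\top$. Minimising over $u$ gives
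$$G(z)=p(2N+1)+\sum_iV_i(z_i)-\sum_{a,a'}q_aq_{a'}\,\mathbf d_a^\top H^{-1}\mathbf d_{a'},\tag{5}$$
where $V_i(z_i)$ is the cost of phase $z_i$ in window $i$.

Define $\varphi$ by $\varphi_0=1$ and $(H\varphi)_a=0$ for $a<2N$. The differences $\varphi_a'=\varphi_a-\varphi_{a-1}$ satisfy $\varphi_{a+1}'=\varphi_a'+\frac32\alpha n_a\varphi_a$, where $\varphi_0'=0$. So $\varphi_1',\dots,\varphi_{2N}'$ are positive and strictly increasing. Symmetrically, there is a positive vector $\psi$ with $(H\psi)_a=0$ for $a>0$, whose differences $\psi_a'=\psi_{a-1}-\psi_a$ are positive and strictly decreasing. Scale it so that $(H\psi)_0=1$. Then $\psi$ is column 0 of $H^{-1}$.

Column $a'$ of $H^{-1}$ starts with $\psi_{a'}$ and obeys the recurrence of $\varphi$ up to index $a'$. Hence $(H^{-1})_{aa'}=\varphi_a\psi_{a'}$ for $a\le a'$, and
$$\mathbf d_a^\top H^{-1}\mathbf d_{a'}=-\varphi_a'\psi_{a'}'\qquad\text{for }a<a'.$$
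For each $i$ choose $\gamma_{2i-1}$ and $\gamma_{2i}$ such that
$$\gamma_{2i-1}\varphi_{2i-1}'+\gamma_{2i}\varphi_{2i}'=\gamma_{2i-1}\psi_{2i-1}'+\gamma_{2i}\psi_{2i}'=\zeta A_i.$$
This system is nonsingular, because $\varphi'$ increases and $\psi'$ decreases. For $i<l$ the coefficient of $z_iz_l$ in (5) is now $2\zeta^2A_iA_l$. Since $z_i^2=1$, we get
$$G(z)=\text{const}+\sum_i\nu_iz_i+\zeta^2\Big(\sum_iA_iz_i\Big)^2.$$
Each $\nu_i$ is a polynomial in $\zeta$ of degree at most two that vanishes at $\zeta=0$.

Finally, add $\nu_i/2$ to the value at position 6 of window $i$. This position lies in the run $\{6,7,8\}$ if $z_i=1$ and in $\{4,5,6\}$ if $z_i=-1$. So $V_i(z_i)$ changes by $-\nu_iz_i+\nu_i^2/6$, and nothing else in (5) changes. This cancels the linear terms.

All coefficients come from rational linear systems of polynomial size. Hence a power of $1/2$ with polynomially many bits is a value of $\zeta$ for which all adjustments are at most $1/(1000w)$. ∎

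**Theorem 3.4.** *Fix a rational positive definite matrix $\Sigma$ and a rational penalty $p>0$. Computing an optimal segmentation in the drift model takes polynomial time if $\Sigma$ is diagonal, and is NP-hard otherwise.*

*Proof.* If $\Sigma$ is diagonal, the criterion is a sum of $d$ independent one-parameter criteria, each of which can be minimised in $O(n^2)$ time [9].

Otherwise, for $d=2$, Lemmas 3.2 and 3.3 show that the phases of an optimal segmentation minimise $|\sum_iA_iz_i|$. This decides PARTITION.

For $d>2$, choose $j\ne l$ with $\Sigma_{jl}\ne0$. In all other coordinates let the data alternate between two values that are so far apart that, by Observation 2(c), these parameters must change at every link. Minimising over them leaves the drift model for the principal submatrix of $\Sigma$ on $\{j,l\}$, which is not diagonal. ∎

### 3.2 Exact Algorithm for Noisy Inputs

The reduction relies on exponentially small differences in the data. We now assume that
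$$y_t=s_t+\sigma g_t,\tag{6}$$
where the signal $s$ is arbitrary, $0<\sigma\le1$ is known, and the $g_t$ are independent with distribution $N(0,\Sigma)$. The case $\sigma=1$ is the movement model itself. With respect to our inner product, $g$ is a standard Gaussian vector.

Let $p\ge2$, and fix an optimal segmentation $x^*$. Let $K(y)\le dn$ be the least number of runs of a segmentation that is optimal for the penalty $p-1$. The algorithm does not need to know $K(y)$.

We use coarse-to-fine dynamic programming, a technique due to Raphael [15]. We solve the problem on a grid, discard the states that cannot belong to the optimum, and refine the others. The main task is to show that few states survive, however fine the grid becomes. The first grid comes from the following lemma.

**Lemma 3.5.** *There is a constant $C_0$ such that, if an interval $D$ lies in a run of parameter $j$ of $x^*$ with value $v$, then $\sqrt{|D|}\,|v-\bar y_{D,j}|\le C_0\sqrt p$.*

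*Proof.* For an interval $I$ put $S_I=\sum_{t\in I}Q(y_t-x_t^*)$. Let $I$ lie in a run of some parameter $l$. Adding the best constant to this parameter on $I$ reduces $F$ by $S_{I,l}^2/(Q_{ll}|I|)$ and adds at most two runs. Hence $S_{I,l}^2\le2pQ_{ll}|I|$. If $I$ is a whole run, then $S_{I,l}=0$ by Observation 2(a).

For every $l$, the interval $D$ consists of whole runs of parameter $l$ and at most two partial ones. So every coordinate of $S_D$ is $O(\sqrt{p|D|})$. The same holds for $\Sigma S_D=\sum_{t\in D}(y_t-x_t^*)$, whose $j$th coordinate is $|D|(\bar y_{D,j}-v)$. ∎

#### 3.2.1 Refining the Table

Let $\lambda=\lambda_{\max}(Q)$. For each *level* $i\ge0$ put
$$\delta_i=2^{-i}/\sqrt{8\lambda},\qquad e_i=4\lambda\delta_i^2=4^{-i}/2.$$
An *item* of parameter $j$ at level $i$ is a pair $(D,\omega)$ of a dyadic interval $D$ and an *offset* $\omega\in\delta_i\mathbb Z$. It represents the value $\bar y_{D,j}+\omega/\sqrt{|D|}$. A *state* at link $t$ consists of one item for each parameter, where $t$ must be within distance $4|D|$ of each interval $D$ used. So there are $O(\log^dn)$ possible tuples of intervals at each link.

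A *path* has one state at every link. Between links $t$ and $t+1$, each parameter either keeps its item or *switches*. A switch from $(D,\omega)$ to $(D',\omega')$ is allowed only if $D\subseteq[1,t]$ and $D'\subseteq[t+1,n]$. Consequently, a path that uses an item $(D,\omega)$ uses it on all of $D$. We identify a path $\pi$ with its segmentation, except that $k(\pi)$ denotes $d$ plus the number of switches. This is at least the number of runs.

Algorithm 1 maintains a table of states. Its last level $i_{\max}$ is fixed in the proof of Theorem 3.10.

> REFINESEGMENTATION
> 1. Put all level-0 states with offsets $|\omega|\le C_0\sqrt p+\delta_0$ in the table.
> 2. For $i=0,\dots,i_{\max}$:
>    - Compute the minimum $U_i$ of $F(\pi)+pk(\pi)$ over the paths in the table.
>    - Call such a path *admissible* if $F(\pi)+(p-e_i)k(\pi)\le U_i$. Keep only the states that lie on admissible paths.
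>    - If $i<i_{\max}$, replace every kept state by the $2^d$ states in which each offset $\omega$ becomes $\omega$ or $\omega+\delta_{i+1}$.
> 3. Take a path that attains $U_{i_{\max}}$. Return the segmentation of least loss in which parameters change only where this path switches them.
>
> Algorithm 1: Exact segmentation.

The value $U_i$ and the kept states are found by forward and backward shortest-path computations. For each $t$ and each set of switching parameters, take the states at $t$ and $t+1$ that permit these switches, and sort them by their remaining items. Within a group, all transitions are allowed and carry the same penalty, so one minimum per group suffices. A table with $S$ states is therefore processed in $O(S\log S)$ time.

The fit in step 3 takes $O(n)$ time. We sweep over the links, maintain the least loss so far as a quadratic in the $d$ current values, and eliminate a variable whenever its run ends.

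Let $\pi_i$ be the following rounding of $x^*$. For each run choose a longest dyadic interval in it, the same at all levels, and round the exact offset down to a multiple of $\delta_i$.

**Lemma 3.6.** *At every level $i$, the path $\pi_i$ is admissible. Every admissible path $\pi$ satisfies $F(\pi)+pk(\pi)\le\mathrm{OPT}_p+4e_iK(y)$.*

*Proof.* By Lemma 3.5, $\pi_0$ is in the first table. Suppose that $\pi_i$ is in the table at level $i$. A run $J$ with chosen interval $D$ has $|J|<4|D|$, so Observation 2(a) gives
$$F(\pi_i)=F(x^*)+\|\pi_i-x^*\|^2\le F(x^*)+e_ik(x^*).\tag{7}$$
Hence $F(\pi_i)+(p-e_i)k(\pi_i)\le\mathrm{OPT}_p\le U_i$. So $\pi_i$ is admissible, and $\pi_{i+1}$ is in the next table.

Write $K=K(y)$. Every path or segmentation $\pi$ satisfies
$$F(\pi)+(p-1)k(\pi)\ge\mathrm{OPT}_{p-1}\ge\mathrm{OPT}_p-K.\tag{8}$$
For $x^*$ this says $k(x^*)\le K$, so (7) gives $U_i\le\mathrm{OPT}_p+e_iK$. If $\pi$ is admissible, then subtracting (8) from the defining inequality gives $(1-e_i)k(\pi)\le(1+e_i)K$. Thus $k(\pi)\le3K$, and $F(\pi)+pk(\pi)\le U_i+3e_iK$. ∎

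#### 3.2.2 Analysis

Let $\mathcal N_\varepsilon(y)$ be the set of segmentations whose criterion for the data $y$ is within $\varepsilon$ of the optimum. If $x\in\mathcal N_\varepsilon(y)$ and $x'\in\mathcal N_\varepsilon(y')$, we can compare $x$ with $x'$ on both inputs and add the two inequalities. The penalties cancel, and we obtain
$$\langle x-x',y-y'\rangle\ge-\varepsilon.\tag{9}$$
The next proof is an approximate version of Minty's parametrisation of a monotone relation by the sum of its two arguments [13].

**Lemma 3.7.** *Let $\Pi$ be the orthogonal projection onto a fixed $d$-dimensional subspace $V$, and let $\varepsilon>0$ and $R\ge1$. The set*
$$\{\Pi(x-y):x\in\mathcal N_\varepsilon(y),\ \|\Pi(x-y)\|\le R\}$$
*can be covered by an expected number of $O((R/\sigma)^d)$ cubes of side $\sqrt\varepsilon$.*

*Proof.* This is clear if $\sqrt\varepsilon>R$, so assume $\sqrt\varepsilon\le R$. Condition on $y-\Pi y$. Then $y$ is determined by $u=\Pi y$, which is Gaussian in $V$ with mean $\bar u=\Pi s$ and variance $\sigma^2$ in every direction.

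Tile $V$ with cubes of side $\sqrt\varepsilon$. For a cube $B$, let $W_B$ be the set of all $u$ for which some $x\in\mathcal N_\varepsilon(y)$ has a projection $v=\Pi x$ with $\|v-u\|\le R$ and $u+v\in B$. For a given $u$, the cubes $B-2u$ with $u\in W_B$ cover the set in the lemma. Their expected number is $\sum_B\Pr[u\in W_B]$.

Let $u,u'\in W_B$, with witnesses $v,v'$. By (9), $\langle v-v',u-u'\rangle\ge-\varepsilon$. Hence
$$\|u-u'\|^2\le\|(u+v)-(u'+v')\|^2+2\varepsilon\le(d+2)\varepsilon,$$
and the volume of $W_B$ is at most a constant times that of $B$.

Put $R'=(1+\sqrt d)R$. For all $u\in W_B$ and $b\in B$ we have $\|2u-b\|\le R'$. The density of $u$ on $W_B$ is therefore at most
$$\rho(b)=\sigma^{-d}\exp\Big(-\frac{\max(0,\|b-2\bar u\|-R')^2}{8\sigma^2}\Big)$$
for every $b\in B$. So $\Pr[u\in W_B]=O(\int_B\rho)$, and the sum over all cubes is $O(\int_V\rho)=O((R/\sigma)^d)$. ∎

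**Lemma 3.8.** *Let $S_i$ be the number of states kept at level $i$. For every $K\ge1$, uniformly in $i$,*
$$\mathbb E\big[S_i\cdot\mathbf 1_{K(y)\le K}\big]=O\big(n\,(pK/\sigma^2)^{d/2}\log^dn\big).$$

*Proof.* Fix a link and a tuple $D_1,\dots,D_d$ of intervals. Let $a_j$ be the sequence that equals the $j$th column of $\Sigma$, divided by $\sqrt{|D_j|}$, on $D_j$, and is zero elsewhere. Then $\langle a_j,x\rangle=\sum_{t\in D_j}x_{t,j}/\sqrt{|D_j|}$. A path $\pi$ through a state with these intervals keeps its $j$th item on all of $D_j$. So the offsets of the state are $\omega_j=\langle a_j,\pi-y\rangle$.

For $\xi\in\mathbb R^d$ we have $\|\sum_j\xi_ja_j\|^2=\sum_th_t^\top\Sigma h_t$, where $h_{t,j}=\xi_j/\sqrt{|D_j|}$ for $t\in D_j$ and $h_{t,j}=0$ otherwise. Since $\sum_t|h_t|^2=|\xi|^2$, the eigenvalues of the Gram matrix of the $a_j$ lie between the extreme eigenvalues of $\Sigma$. Let $V$ be the span of the $a_j$. Then $\omega$ and $\Pi(\pi-y)$ determine each other by linear maps of bounded norm.

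All offsets in all tables are at most $C_0\sqrt p+2\delta_0$ in absolute value. If $K(y)\le K$, then by Lemma 3.6 all admissible paths lie in $\mathcal N_\varepsilon(y)$ for $\varepsilon=4e_iK$. Apply Lemma 3.7 with this $\varepsilon$ and $R=O(\sqrt p)$. Each cube accounts for $O((1+\sqrt\varepsilon/\delta_i)^d)=O(K^{d/2})$ offset vectors. Summing over the $O(n\log^dn)$ choices of a link and a tuple proves the lemma. ∎

It remains to show that logarithmically many levels identify the optimum. This is an isolation argument in the style of Beier and Vöcking [4], with (9) in place of a linear objective.

**Lemma 3.9.** *For every constant $c>0$ there is a constant $c'$ such that the following holds with probability at least $1-n^{-c}$ for $\varepsilon=(\sigma/(np))^{c'}$. Every path $\pi$ with $F(\pi)+pk(\pi)\le\mathrm{OPT}_p+\varepsilon$ switches each parameter exactly where $x^*$ changes it.*

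*Proof.* Let $\tau=c_0/n$ for a small constant $c_0>0$. Fix $t$ and $j$, and let $a$ be the unit vector with $\langle a,x\rangle=x_{t,j}/\sqrt{\Sigma_{jj}}$ for all $x$. Condition on the part of $y$ orthogonal to $a$. Then $u=\langle a,y\rangle$ is normal with some mean $\bar u$ and variance $\sigma^2$. Call $u$ *bad* if $\langle a,x\rangle$ takes two values $v^-,v^+$ with $v^+-v^-\ge\tau$ on $\mathcal N_\varepsilon(y)$.

Let $\Lambda=\sqrt{2dn^{c+1}}$. Consider bad points $u_1<\dots<u_q$ within distance $\Lambda$ of $\bar u$ whose gaps are at least $2\varepsilon/\tau$. By (9),
$$v_{l+1}^-\ge v_l^+-\tau/2\ge v_l^-+\tau/2.$$
By Observation 2(c), $|v_l^--u_l|\le W$, where $W=\sqrt{dnp+1}$. Hence $q\le1+4(\Lambda+W)/\tau$. If the sequence is maximal, then $q$ intervals of length $4\varepsilon/\tau$ cover all bad points in this range. So $u$ is bad with probability at most
$$\frac1{\Lambda^2}+\Big(1+\frac{4(\Lambda+W)}\tau\Big)\frac{4\varepsilon}{\tau\sigma},$$
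which is at most $1/(dn^{c+1})$ for large $c'$. With probability at least $1-n^{-c}$, no pair $(t,j)$ has a bad $u$.

In that case every entry of $\pi$ is within $O(\tau)$ of the corresponding entry of $x^*$. By Observation 2(b), all jumps of $x^*$ have size at least $\sqrt{p/(\lambda n)}$. So, for small $c_0$, the path switches wherever $x^*$ changes. Moreover,
$$F(\pi)\ge F(x^*)-2\|x^*-y\|\,\|\pi-x^*\|\ge F(x^*)-O(\tau n\sqrt p)>F(x^*)-p/2.$$
Since $\varepsilon\le p/2$, this gives $k(\pi)<k(x^*)+1$. So there are no other switches. ∎

**Theorem 3.10.** *Fix $d$, $\Sigma$ and $c>0$, and consider the drift model with $p\ge2$ and data of the form (6). Algorithm 1 always runs in time polynomial in $n$, $p$ and $1/\sigma$. With probability at least $1-n^{-c}$ it returns an optimal segmentation, and can certify this. For every $K\ge1$ its running time $\mathcal T$ satisfies*
$$\mathbb E\big[\mathcal T\cdot\mathbf 1_{K(y)\le K}\big]=O\Big(n\,(pK/\sigma^2)^{d/2}\log^{d+2}(np/\sigma)\Big).$$

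*Proof.* Take $\varepsilon$ from Lemma 3.9, and let $i_{\max}=O(\log(np/\sigma))$ be the first level with $4e_idn\le\varepsilon$. By Lemmas 3.6 and 3.9, with the stated probability all admissible paths at this level switch exactly where $x^*$ changes. The path used in step 3 is admissible, so the output is then optimal.

The forward and backward computations also determine, for every $t$ and $j$, whether some admissible path switches parameter $j$ after link $t$, and whether some admissible path does not. If all admissible paths agree, this certifies the output, because $\pi_{i_{\max}}$ is one of them.

Even without discarding, there are only $(np/\sigma)^{O(1)}$ states up to level $i_{\max}$. This proves the worst-case bound, and shows that each state takes $O(\log(np/\sigma))$ time. The first table has $O(np^{d/2}\log^dn)$ states, and the table at level $i+1$ has $2^dS_i$ states. Lemma 3.8 now gives the expected bound. ∎

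For a logarithmic penalty, $K(y)$ can be bounded in terms of the signal by a standard union bound. No condition on the sizes or the spacing of the changes is needed.

**Corollary 3.11.** *In Theorem 3.10 let $\sigma=1$, let the signal have $k_0$ runs, and let $p=C_1\ln n$ for a sufficiently large constant $C_1$. Then the expected running time is $O(nk_0^{d/2}\log^{3d/2+2}n)$.*

*Proof.* Prescribing where each parameter may change defines a linear space of segmentations, and there are at most $(dn)^q$ such spaces of dimension $q$. For each of them, the squared norm of the projection of $g$ has a $\chi^2$ distribution with $q$ degrees of freedom. It exceeds $q(p-1)/2$ with probability at most $2^{q/2}e^{-q(p-1)/8}$. For large $C_1$, the probability that this happens for any space is $O(n^{-c''})$, with $c''$ as large as we wish. As the worst-case time is polynomial, this event adds $O(1)$ to the expectation.

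Otherwise, let $x$ be optimal for the penalty $p-1$ with $K=K(y)$ runs. Then $x-s$ lies in such a space of dimension at most $K+k_0$, and
$$(p-1)(K-k_0)\le F(s)-F(x)=\|g\|^2-\|g-(x-s)\|^2\le(K+k_0)(p-1)/2.$$
So $K\le3k_0$, and Theorem 3.10 applies. ∎

## 4 Discussion

The dependence between segments that Alewijnse *et al.* identified does change the complexity of the problem. In the drift model, any nonzero correlation between two coordinates makes exact segmentation NP-hard. The hard instances are delicate, however. They disappear under a small amount of noise, and for regular models a slight increase of the penalty in the comparison allows a near-linear algorithm on all inputs.

Our exact results concern only the drift model. For the drift–diffusion model we have the approximation scheme, but neither a hardness proof nor an efficient exact algorithm. The bound of Theorem 3.10 is near-linear only when there are few changes. Its factor $K^{d/2}$ arises because the test for discarding a state allows for the rounding errors of the whole trajectory. It would be interesting to know whether a local test gives near-linear expected time for every signal. Finally, both algorithms depend exponentially on $d$, and we have not evaluated them on movement data.
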